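# Locking in Probabilistic Exponential Rosenbrock Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic exponential Rosenbrock methods place the Jacobian of an ODE in the drift of a Gauss–Markov prior. They are exact on linear problems with constant coefficients, and hence L-stable. We ask whether their accuracy remains independent of the stiffness when the Jacobian varies, and show that it does not, at any order. On well-conditioned affine problems with smooth solutions and large stiffness $\lambda$, the method with $q$ derivatives and step size $h$ has worst-case error of exact order $\lambda h^q$. The prior *locks*: it makes motion in the stiff directions so improbable that the filter distorts the slow variables instead. On a two-dimensional problem with a quadratic solution, the calibrated posterior concentrates on a wrong trajectory. We then remove the effect by changing the diffusion matrix from $I$ to $I+JJ^\top$, where $J$ is the current Jacobian. The modified solver is still L-stable, and it converges with order $q$ on non-linear problems with any number of time scales, uniformly in the stiffness.

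## 1 Introduction

Many stiff ordinary differential equations (ODEs) have smooth solutions, along which fast variables follow slow ones. A solver for such problems should be able to choose its step size according to the solution alone. Stability on the scalar test equation does not guarantee this, as has been known since the work of Prothero and Robinson [12]; see also [7].

*ODE filters* compute a posterior distribution over the solution by Gaussian state estimation [13, 15]. Bosch, Hennig and Tronarp [4] adapted them to stiff semi-linear problems with an integrated Ornstein–Uhlenbeck prior whose rate is the linear part of the ODE. For general problems they proposed a *Rosenbrock* variant, which resets the rate to the current Jacobian at every step. Its L-stability concerns problems on which the Jacobian never changes. It is thus natural to ask: *how does its error depend on the stiffness when the Jacobian does change?*

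We know of no earlier error bound for this variant. The convergence results for ODE filters in [10], and for the maximum a posteriori estimate in [16], use time-invariant priors, and their constants grow with the derivatives of the vector field. Bosch [5] reports that A-stability can fail to predict how filters with approximate Jacobians behave on systems. Classic exponential Rosenbrock methods have stiffness-independent bounds on semi-linear problems [9], and a reduction to first order has been observed in the stiff limit [8]. The failure found here is more severe, and it occurs with exact Jacobians. It arises in the Bayesian update, and affects variables that classic methods integrate exactly. We call it *locking*, after the similar effect of large penalty parameters in finite element methods [2].

**Contributions.** Theorem 2 determines the worst-case error of the Rosenbrock variant for every $q$. In particular, the restriction $h\ll\lambda^{-1/q}$ is necessary and sufficient for convergence on affine problems. Theorem 3 shows that a Jacobian-scaled diffusion removes the factor $\lambda$, also on non-linear problems and with a single pass of the extended Kalman filter. Section 4 analyzes three test problems in closed form. They exhibit an unbounded error, a confident wrong answer, and a clock that stops.

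## 2 Exponential Rosenbrock filters as minimum-norm interpolation

Consider $\dot y=f(y,t)$ on $[0,1]$ with $y(0)=y_0\in\mathbb R^d$. Fix $q\ge1$, and let $h=1/N$, $t_k=kh$ and $T_k=[t_k,t_{k+1}]$. Vectors carry the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm in time.

### 2.1 Prior and information operator

Write $y_k$ for the filtering mean and $\tilde y_k$ for the predicted mean of the solution at $t_k$. On $T_k$ the prior is

$$
\mathrm du^{(j)}=u^{(j+1)}\mathrm dt\quad(j<q),\qquad
\mathrm du^{(q)}=J_ku^{(q)}\mathrm dt+\kappa B_k\,\mathrm dW,\qquad J_k=\partial_yf(y_k,t_k).
\tag{1}
$$

It starts from the exact derivatives $y^{(j)}(0)$, $j\le q$, with zero covariance. At $t_k$, $k\ge1$, it is conditioned on the `EK1` linearization of the ODE,

$$
\dot u(t_k)=f(\tilde y_k,t_k)+\partial_yf(\tilde y_k,t_k)\big(u(t_k)-\tilde y_k\big).
\tag{2}
$$

The method of [4] has $B_k=I$, and we call it the *standard method*. The means do not depend on $\kappa>0$. Transition matrices and covariances are exact unless stated otherwise.

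### 2.2 Variational form

A *path* with *control* $w\in L^2$ is a function $u$ that has the exact initial derivatives and satisfies

$$
u^{(q+1)}=J_ku^{(q)}+B_kw\quad\text{on }T_k.
$$

Its *cost* is $\|w\|_2^2$. Given $n$, it is *feasible* if (2) holds for $1\le k\le n$, with the $J_k$ and $\tilde y_k$ computed by the filter. Differences of feasible paths or controls are called *homogeneous*. The following correspondence is standard [11, 16].

**Lemma 1.** *Let $\kappa=1$. The posterior mean $u_n$ after $n$ observations is the feasible path of least cost. This cost equals the sum of the squared normalized innovations. The posterior standard deviation of $\xi^\top u(t)$ is the largest change in this value that a homogeneous control of norm one can produce.*

*Proof.* With $J_k$ and $\tilde y_k$ fixed, the filter performs exact inference in a linear Gaussian model. The observations are finitely many affine conditions on the driving white noise. They are linearly independent, because the transition covariances are positive definite. The conditioned noise has the minimum-norm solution of these conditions as its mean, and the orthogonal projection onto the homogeneous controls as its covariance. Orthonormalizing the conditions in temporal order gives the statement on the innovations. ∎

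Thus $y_n=u_n(t_n)$ and $\tilde y_{n+1}=u_n(t_{n+1})$, and $u_N$ is the smoothing mean. The quasi-maximum likelihood estimate $\hat\kappa^2$ of [15] is the cost of $u_N$ divided by $Nd$.

### 2.3 A class of stiff problems

We consider problems that can be written as

$$
M\dot y=F(y,t)
$$

with a constant invertible matrix $M$, and call $\|M^{-1}\|$ the *stiffness*. The solver receives only $f=M^{-1}F$. Put $A(t)=\partial_yF(y(t),t)$, and let $\mathcal Sr$ denote the solution of

$$
M\dot e-A(t)e=r,\qquad e(0)=0.
$$

Fix $K\ge5$. A problem is *admissible* if it has the following two properties.

* **(A1) Smoothness.** We have $y\in C^{q+1}$ and $A\in C^q$. The norms of $M$, $y^{(q)}$, $y^{(q+1)}$ and $A^{(j)}$, $0\le j\le q$, are at most $K$. The Jacobian $\partial_yF(\cdot,t)$ is $K$-Lipschitz on the unit ball around $y(t)$.
* **(A2) Conditioning.** We have $\|\mathcal Sr\|_p\le K\|r\|_p$ for all $r$ and all $1\le p\le\infty$.

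Neither property bounds the stiffness, and $M$ may contain many different scales.

The basic example is a smooth solution of a singularly perturbed system $\dot x=F_1(x,z)$, $\epsilon\dot z=F_2(x,z)$, with $\xi^\top(\partial_zF_2)\xi\le-|\xi|^2$ [7, Chapter VI]. Here $|e_z|$ is at most the convolution of $K|e_x|+|r|$ with the probability density $\epsilon^{-1}\exp(-t/\epsilon)$. Gronwall's inequality for $e_x$ then gives (A2), with a constant independent of $\epsilon$.

## 3 Locking and its removal

### 3.1 The worst-case error of the standard method

For $\lambda\ge1$, let $\mathcal E(\lambda,h)$ be the supremum of $\max_n|y_n-y(t_n)|$ for the standard method. It is taken over all admissible problems that are affine in $y$ and have stiffness at most $\lambda$. On these problems the filter makes no linearization error.

**Theorem 2 (Locking).** *Let $q\ge1$.*

1. *There are $C,h_0>0$, depending only on $q$ and $K$, such that $\mathcal E(\lambda,h)\le C\lambda h^q$ for $h\le h_0$.*
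2. *For each $b\in(0,1]$ there are $c,h_1>0$, depending only on $q$ and $b$, such that $\mathcal E(\lambda,h)\ge c\lambda h^q$ whenever $h\le h_1$ and $\lambda h^{\min(q,2)}\ge b$.*

*Consequently, along any sequence $(\lambda,h)$ with $h\to0$, the worst-case error tends to zero if and only if $\lambda h^q\to0$.*

The proof is in Appendix B. The lower bound uses problems of dimension at most three whose solutions are polynomials of degree $q$. The non-exponential filter, with a $q$-times integrated Wiener prior, solves them exactly.

**Remark 1 (The mechanism).** Under (1), the $q$-th derivative of a stiff component is strongly pulled towards zero. A smooth solution need not behave in this way, and its control $y^{(q+1)}-J_ky^{(q)}$ can have size $\lambda$. When the Jacobian varies, the filter can lower this cost by bending the slow variables between the grid points, where the ODE is not enforced. These distortions accumulate.

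### 3.2 Jacobian-scaled diffusion

Remark 1 suggests giving each direction noise in proportion to its rate. We define the *scaled method* by

$$
B_k=\begin{bmatrix}I&J_k\end{bmatrix},\qquad\text{so that}\qquad B_kB_k^\top=I+J_kJ_k^\top .
\tag{3}
$$

This needs no further evaluations of $f$ or its Jacobian, and the work per step remains cubic in $d$. Square roots of the transition covariances can be computed as in [14]. Non-scalar diffusions have been used before for calibration [3], and Matérn priors also tie their diffusion to a rate [16]. Here the scaling decides whether the mean converges.

**Theorem 3 (Stiffness-uniform convergence).** *For every $q\ge1$ there are $C,h_0>0$, depending only on $q$ and $K$, with the following property. On every admissible problem, affine or not, the scaled method with $h\le h_0$ satisfies*

$$
\max_{n\le N}\ \sup_{0\le t\le t_n}|u_n(t)-y(t)|\le Ch^q .
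$$

The proof is in Appendix C. The bound covers the filter, the smoother and its dense output. There is no condition relating $h$ to the stiffness.

**Proposition 4 (L-stability and error bars).** *The mean of the scaled method is exact for $\dot y=Ly$, so the method is L-stable in the sense of [4]. On admissible affine problems, with $\kappa=1$ and $h\le h_0$, the error in any $\xi^\top u_n(t)$, $t\le t_n$, is at most $C(q,K)$ posterior standard deviations.*

*Proof.* For $\dot y=Ly$, the solution is a feasible path with zero control. On an admissible affine problem it is feasible and has bounded cost, by (A1) and Lemma A.3. Its control therefore differs from the optimal one by a bounded homogeneous control, and Lemma 1 applies. ∎

## 4 Test problems

In this section we apply the standard method to three problems that do not depend on $h$. All three are admissible with $M=\operatorname{diag}(1,1/\lambda)$ and $K=5$. The scaled method thus has error $O(h^q)$ on each of them, uniformly in $\lambda\ge1$. The proofs are in Appendix D.

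### 4.1 A passive stiff component

Let $p(t)=t^q/q!$ and $0<\beta\le\lambda$, and consider

$$
\dot x=0,\qquad \dot z=-\lambda\big(z-p(t)\big)+\dot p(t)+\beta tx,\qquad x(0)=z(0)=0.
\tag{4}
$$

The solution is $(0,p)$. The variable $z$ has no influence on $x$, and Runge–Kutta and classic exponential Rosenbrock methods keep $x=0$ exactly.

**Proposition 5 (Unbounded error after one step).** *For every $q\ge1$ there are $\sigma^2,v>0$, independent of $\lambda$ and $\beta$, such that*

$$
x_1=-\frac{\beta hv}{\sigma^2+\beta^2h^2v}\cdot\frac{\lambda h^q}{q!}.
$$

*This remains true if the transition covariance is computed by a quadrature rule with positive weights and at least two distinct nodes, all in $(0,h)$.*

The error is therefore unbounded in $\lambda$ even for the non-stiff coupling $\beta=1$. For $q\ge2$, the statement includes the $q$-point Gauss–Legendre rule used in [4].

### 4.2 Convergence to a wrong solution

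**Proposition 6.** *Let $q=2$ and $\beta=\lambda$ in (4). For $1\le n\le N$,*

$$
\Big|x_n+t_n-\frac h2\Big|\le\frac{27}{\lambda h^2}.
$$

*After calibration with $\hat\kappa$, the posterior standard deviation of $x(t_n)$ is at most $19/(\lambda h^{3/2})$.*

If $h\to0$ and $\lambda h^2\to\infty$, the posterior for the equation $\dot x=0$ thus concentrates on $x=-t$.

### 4.3 An autonomous Prothero–Robinson problem

Locking does not require explicit time dependence. The problem

$$
\dot x=1,\qquad \dot z=-\lambda\big(z-x^2/2\big)+x,\qquad x(0)=z(0)=0
\tag{5}
$$

has the solution $(t,t^2/2)$, so $x$ is a clock.

**Proposition 7 (The clock stops).** *Let $q=1$ and fix $h$. Define $\theta_0=1$ and $\theta_k=\theta_{k-1}-\theta_{k-1}^2/2$. Then*

$$
\lim_{\lambda\to\infty}x_n=h\sum_{k=1}^n\theta_k\in\big[0,\ 2h\log(1+n/2)\big].
$$

At $t=1$, this limit tends to $0$ as $h\to0$, while the true value is $1$.

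## 5 Limitations

**Problem class.** Assumption (A1) excludes initial layers, and (A2) excludes undamped fast oscillations. The upper bound in Theorem 2 is proved only for affine problems. The negative results concern solutions for which $Jy^{(q)}$ is large. They do not contradict the stability result or the experiments of [4], and they do not concern its fixed-rate `EKL` method.

**Implementation.** We assume constant steps, exact arithmetic and a global diffusion scale. Apart from Proposition 5, we also assume exact transition covariances. In particular, no result here covers the one-node rule that [4] prescribes for $q=1$. We report no numerical experiments.

**Sharpness and calibration.** We do not claim that the order in Theorem 3 is optimal at the grid points. Proposition 4 concerns fixed $\kappa$, and does not establish coverage after calibration.

## 6 Conclusion

Putting the Jacobian into the drift of a prior also changes how improbable each kind of motion is. With isotropic noise, this makes probabilistic exponential Rosenbrock methods lock, and their worst-case error grows linearly with the stiffness at every order. Putting the Jacobian into the diffusion as well preserves exactness on constant-coefficient linear problems, and gives convergence of order $q$ uniformly in the stiffness.

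---

# Appendix

## A Auxiliary results

The symbol $\lesssim$ hides constants that depend only on $q$ and $K$, and $h$ is small in terms of these. We work on $[0,\tau]$, where $\tau$ is a grid point. By causality, (A2) also holds there. Let $V^m$ be the space of functions in $H^m(0,\tau)$ whose derivatives of order less than $m$ vanish at $0$. They are extended by zero to $t<0$. Write $\mathcal I$ for integration from $0$.

Set $\bar A=MJ_k$ on $T_k$, and define

$$
\mathcal D\phi=M\phi^{(q+1)}-\bar A\phi^{(q)},\qquad
\mathcal L\phi=\sum_{j=1}^q\binom qjA^{(j)}\phi^{(q-j)} .
$$

Lemmas A.1 and A.3 assume

$$
\|A-\bar A\|_\infty\le h^{1/2}.
\tag{6}
$$

This is automatic for affine problems, where $\bar A=A(t_k)$ on $T_k$.

**Lemma A.1.** *The operator $\mathcal S$ maps $V^q$ onto $V^{q+1}$. For $r\in V^q$ and $\phi=\mathcal Sr$,*

$$
\mathcal D\phi=r^{(q)}+(A-\bar A)\phi^{(q)}+\mathcal L\phi,
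\tag{7}
$$

$$
\|\phi\|_\infty+\|\mathcal L\phi\|_\infty\lesssim\|\phi^{(q)}\|_1,\qquad
\|\phi^{(q)}\|_p\lesssim\|r^{(q)}\|_p\quad(p=1,2).
\tag{8}
$$

*For any path $u$, with error $e=u-y$ and residual $r=M\dot e-Ae$,*

$$
\mathcal Du=r^{(q)}+\ell,\qquad
\max_k\|\ell\|_{L^2(T_k)}\lesssim h^{1/2}\big(1+\|\mathcal Du\|_2\big).
\tag{9}
$$

*Proof.* Differentiate $M\dot\phi-A\phi=r$ repeatedly. Since $M$ is invertible, this gives the mapping property. It also gives (7) and

$$
\phi^{(j)}=\mathcal S\Big(r^{(j)}+\sum_{i=1}^j\binom jiA^{(i)}\phi^{(j-i)}\Big),\qquad j\le q.
$$

The first bound in (8) follows by integration from $0$. The second follows from (A2) by induction on $j$.

For (9), note that $e^{(q)}=\mathcal S\big(\mathcal De+(\bar A-A)e^{(q)}\big)$. By (A2) and (6),

$$
\|e^{(q)}\|_2\le2K\|\mathcal De\|_2\lesssim1+\|\mathcal Du\|_2 .
$$

By (7), $\ell=\mathcal Dy+\mathcal Le+(A-\bar A)e^{(q)}$. Bound the first two terms in $L^\infty$ by (A1) and (8), and the last in $L^2$ by (6). ∎

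**Lemma A.2.** *For $r\in V^q$, let $\Pi r$ be, on $T_k$, the polynomial of degree less than $q$ that interpolates $r$ at $t_{k-q+1},\dots,t_k$. On $T_k$, and for $j<q$,*

$$
|\Pi r|\lesssim\max_{i\le k}|r(t_i)|,\qquad
|(r-\Pi r)^{(j)}|\lesssim h^{q-j-1/2}\,\|r^{(q)}\|_{L^2(t_{k-q+1},\,t_{k+1})}.
$$

*Proof.* The first bound follows from the Lagrange formula. For the second, work componentwise. By Rolle's theorem, each derivative of order less than $q$ of the interpolation error has a zero in $[t_{k-q+1},t_k]$. Integrate from these zeros and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** *For the scaled method, every $u\in y+V^{q+1}$ is a path. The least cost among its controls is*

$$
\int(\mathcal Du)^\top P\,\mathcal Du\,\mathrm dt,\qquad P=(MM^\top+\bar A\bar A^\top)^{-1},
$$

*and $cI\preceq P\preceq CI$ with $c,C>0$ depending only on $K$.*

*Proof.* The controls of $u$ are the solutions of $[\,M\ \ \bar A\,]w=\mathcal Du$, which gives the formula. The lower bound on $P$ follows from (A1) and (6).

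For the upper bound, take a unit vector $\xi$ and let $e=\mathcal S\xi$ on $[0,1]$, so that $\|e\|_\infty\le K$. Integrate $\xi^\top(M\dot e-Ae)=1$ over an interval of length $a=1/(2K^2)$ that contains $t$. This yields

$$
a\le2K|M^\top\xi|+aK|A(t)^\top\xi|+a/2 .
$$

Hence $|M^\top\xi|+|A(t)^\top\xi|\gtrsim1$. By (6), the same holds with $\bar A$ in place of $A$. ∎

## B Proof of Theorem 2: Locking

### B.1 The upper bound

As in [16], we combine the minimum-norm property with an interpolation estimate for the residual.

Let $u=u_n$ on $[0,t_n]$, with control $w$, error $e$ and residual $r$. The exact solution is feasible with control $M^{-1}\mathcal Dy$, so $\|w\|_2\lesssim\lambda$. Since $\mathcal Du=Mw$, (9) gives

$$
r^{(q)}=Mw-\ell,\qquad \|\ell\|_{L^2(T_k)}\lesssim\lambda h^{1/2}.
$$

For an affine problem, (2) says $r(t_k)=0$. Thus $\Pi r=0$, and

$$
r=Mr_1-r_2,\qquad r_1=(1-\Pi)\mathcal I^qw,\qquad r_2=(1-\Pi)\mathcal I^q\ell .
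$$

Lemma A.2 gives $\|r_1\|_2+\|r_2\|_\infty\lesssim\lambda h^q$. Finally,

$$
e=\mathcal Ir_1+\mathcal S(A\,\mathcal Ir_1-r_2),
$$

so (A2) gives $\|e\|_\infty\lesssim\lambda h^q$.

### B.2 Eliminating the stiff variable

Suppose a system contains the $z$-equation of (4), and the exact $x$ is zero. For a path, put

$$
\zeta=\dot z+\lambda z-\beta tx-\dot p .
$$

Given $x$, the map $z\mapsto\zeta$ is a bijection from $p+V^{q+1}$ onto $V^q$. On $T_k$ we have $z^{(q+1)}=-\lambda z^{(q)}+\beta t_kx^{(q)}+w_z$. The path equation and the observations for $z$ therefore become

$$
\zeta^{(q)}=w_z-\beta\big[(t-t_k)x^{(q)}+qx^{(q-1)}\big]\ \text{ on }T_k,\qquad
\zeta(t_k)=\lambda p(t_k).
\tag{10}
$$

The stiffness now appears only as a factor in the data.

### B.3 The lower bound for $q=1$

Use (4) with $\beta=b/h\le\lambda$, and write $\xi_k=x(t_k)$. By (10), the observations are

$$
\dot x(t_k)=0,\qquad \int_{T_{k-1}}w_z=h(\lambda+\beta\xi_k).
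$$

For given $\xi_k$, the optimal $x$ is piecewise cubic and the optimal $w_z$ is piecewise constant. The cost is

$$
\sum_{k=1}^N\Big[\frac{12}{h^3}(\xi_k-\xi_{k-1})^2+h(\lambda+\beta\xi_k)^2\Big].
$$

With $v_k=1+\beta\xi_k/\lambda$, the optimality conditions are

$$
v_{k+1}-2v_k+v_{k-1}=\frac{b^2h^2}{12}v_k,\qquad v_0=1,\qquad v_{N+1}=v_N .
$$

Hence $v_N=\cosh(\theta/2)/\cosh((N+\frac12)\theta)$, where $2\sinh(\theta/2)=bh/\sqrt{12}$. As $h\to0$, this tends to $1/\cosh(b/\sqrt{12})<1$. The claim follows from $x_N=-\lambda h(1-v_N)/b$.

### B.4 The lower bound for $q\ge2$

In this subsection, constants may also depend on $b$. Put $\beta=b/h^2\le\lambda$ and consider

$$
\dot s=x/h,\qquad\dot x=-x/h,\qquad\dot z=-\lambda(z-p)+\dot p+\beta tx,
$$

with zero initial values. The solution is $(0,0,p)$.

Choose $M$ so that the left-hand sides become $\dot s+\dot x$, $h\dot x$ and $\dot z/\lambda$. Then (A1) holds, and $\|M^{-1}\|\le\max(\sqrt3/h,\lambda)=\lambda$ for small $h$. Young's inequality bounds the $L^p$ norms of $e_s+e_x$, $e_x$ and $e_z$ by $\|r\|_p$, $\|r\|_p$ and $2\|r\|_p$. So (A2) holds with constant $5$.

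**Rescaling.** The control of $s$ affects only the observations $\dot s(t_k)=x(t_k)/h$, and these hold when that control is zero. Thus $\dot s=x/h$ along the optimal path. Substitute

$$
t=h\eta,\qquad x=\lambda h^{q+1}X(\eta),\qquad \zeta=\lambda h^qZ(\eta),\qquad R=X'+X .
$$

Write $\mathcal KX=\{\eta\}X^{(q)}+qX^{(q-1)}$, where $\{\eta\}$ is the fractional part. By (10), $u_N$ minimizes the $L^2(0,N)$ norm of the rescaled control

$$
U=\big(R^{(q)},\ Z^{(q)}+b\,\mathcal KX\big).
$$

The minimum is over $X\in V^{q+1}$ and $Z\in V^q$ on $[0,N]$ with $R(k)=0$ and $Z(k)=k^q/q!$ for $k=1,\dots,N$. Moreover,

$$
s_N+x_N=\lambda h^{q+1}\int_0^NR\,\mathrm d\eta .
\tag{11}
$$

We show that the optimal $R$ is close to a periodic function with non-zero mean.

**Homogeneous controls.** Let $(X,Z)$ be homogeneous, with control $H=(H_1,H_2)$. Then $R$ and $Z$ vanish at the integers. Lemma A.2 with unit step bounds $R^{(j)}$, $j<q$, by $C\|H\|_2$ in both $L^2$ and $L^\infty$. For $j\le q$, the function $X^{(j)}$ is the convolution of $R^{(j)}$ with $\exp(-\eta)$. Hence $\|Z^{(q)}\|_2\lesssim\|H\|_2$, and Lemma A.2 applies to $Z$ as well. All derivatives of $R$, $X$ and $Z$ of order less than $q$ are therefore $O(\|H\|_2)$ pointwise, uniformly in $N$.

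Let $\Phi(\eta)=\mathrm e^{\{\eta\}}/(\mathrm e-1)$, which has mean one. Let $\Psi$ be the periodic antiderivative of $\Phi-1$ with mean zero. For any $X\in H^{q+1}$ and $R=X'+X$, integration by parts gives

$$
\begin{aligned}
\int_k^{k+1}\mathcal KX&=X^{(q-1)}(k+1)+(q-1)\big[X^{(q-2)}\big]_k^{k+1},\\
\int_k^{k+1}\Phi R^{(q-1)}&=X^{(q-1)}(k+1)+\frac{1}{\mathrm e-1}\big[X^{(q-1)}\big]_k^{k+1},\\
\int_k^{k+1}\Psi R^{(q)}&=\big[\Psi R^{(q-1)}+R^{(q-2)}\big]_k^{k+1}-\int_k^{k+1}\Phi R^{(q-1)} .
\end{aligned}
\tag{12}
$$

So the integrals of $\mathcal KX+\Psi R^{(q)}$ telescope. Since also $\int_0^NZ^{(q)}=Z^{(q-1)}(N)$, every homogeneous control satisfies

$$
\Big|\int_0^N(b\Psi H_1+H_2)\Big|\lesssim\|H\|_2 .
\tag{13}
$$

**A periodic approximation.** Put $a=1+b^2\int_0^1\Psi^2$ and $U_\circ=(b\Psi,1)/a$. Let $R_\circ$ be the periodic function with $R_\circ^{(q)}=b\Psi/a$ and $R_\circ(0)=0$. Let $X_\circ$ be the periodic solution of $X_\circ'+X_\circ=R_\circ$.

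By (12), $\mathcal KX_\circ$ has mean $-(b/a)\int_0^1\Psi^2$. Hence $1/a-b\mathcal KX_\circ$ has mean one. It is therefore the $q$-th derivative of a function $Z_\circ$ that equals $\eta^q/q!$ plus a periodic function vanishing at the integers.

The pair $(X_\circ,Z_\circ)$ has control $U_\circ$ and meets all observations. To meet the initial conditions, multiply both functions by a fixed smooth function that is $0$ near $0$ and $1$ on $[\frac12,\infty)$. This gives a feasible control $U_c$ that equals $U_\circ$ outside $[0,\frac12]$.

Let $U$ be the optimal control. Then $H=U_c-U$ is homogeneous and orthogonal to $U$, so (13) gives

$$
\|H\|_2^2=\langle U_c,H\rangle=\langle U_\circ,H\rangle+O(\|H\|_2)\lesssim\|H\|_2 .
$$

Thus $\|H\|_2\lesssim1$. By Lemma A.2, the optimal $R$ satisfies $\|R-R_\circ\|_{L^2(0,N)}\lesssim1$. With the Cauchy–Schwarz inequality, (11) becomes

$$
s_N+x_N=\lambda h^q\Big(\int_0^1R_\circ+O(h^{1/2})\Big).
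\tag{14}
$$

**The mean is not zero.** Put $\nu_j=2\pi\mathrm ij$. The Fourier coefficients of $\Phi$ are $1/(1-\nu_j)$. For $j\ne0$, those of $R_\circ$ are thus $(b/a)\nu_j^{-q-1}/(1-\nu_j)$. Since $R_\circ(0)=0$,

$$
\int_0^1R_\circ=-\frac ba\sum_{j\ne0}\frac{\nu_j^{-q-1}+\nu_j^{-q}}{1+4\pi^2j^2}.
$$

The terms with the odd exponent cancel between $j$ and $-j$. Those with the even exponent are real, non-zero and of one sign. So the mean is not zero. The exact value of $s+x$ is $0$, and (14) proves the lower bound. ∎

## C Proof of Theorem 3: Stiffness-uniform convergence

Define

$$
\alpha_k=h^{-q}|\tilde y_k-y(t_k)|,\qquad \rho_n^2=1+h\sum_{k=1}^n\alpha_k^2 .
$$

We first bound the error in terms of the earlier prediction errors, and then close an induction. The localization in Step 3 uses exponential weights, in the spirit of [1, 6].

### C.1 A conditional error bound

**Lemma C.1.** *Let $\tau\in\{t_n,t_{n+1}\}$ with $\tau\le1$. Assume (6) on $[0,\tau]$, and $\alpha_k\le h^{-1/4}$ for $1\le k\le n$. Then, for small $h$,*

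$$
\|u_n-y\|_{L^\infty(0,\tau)}\le C_*\rho_nh^q,\qquad C_*=C_*(q,K).
$$

*Proof.* Write $u=u_n$, $e=u-y$ and $r=M\dot e-Ae$. Multiply (2) by $M$ and subtract the ODE. The observations become

$$
r(t_k)=G_ke(t_k)+\delta_k,\qquad1\le k\le n.
\tag{15}
$$

Here $G_k=\partial_yF(\tilde y_k,t_k)-A(t_k)$, and $\delta_k$ is a first-order Taylor remainder of $F$. By (A1),

$$
\|G_k\|\le K\alpha_kh^q\le Kh^{q-1/4},\qquad |\delta_k|\le K\alpha_k^2h^{2q}\le Kh^q .
$$

**Step 1: Correcting nodal values.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $(-\frac12,\frac12)$. Put $\chi_k(t)=\chi((t-t_k)/h)$ and $|g|_h^2=h\sum_{k=1}^n|g_k|^2$. We claim that for any vectors $g_1,\dots,g_n$ there is a $\psi\in V^{q+1}$ with

$$
(M\dot\psi-A\psi)(t_k)=G_k\psi(t_k)+g_k,\qquad \|\mathcal D\psi\|_2\lesssim h^{-q}|g|_h .
\tag{16}
$$

Take $\psi=\mathcal S\sum_ka_k\chi_k$, so that the conditions read $a_k=G_k\psi(t_k)+g_k$. By (A2), $\|\psi\|_\infty\le Kh^{-1/2}|a|_h$. The map $a\mapsto(G_k\psi(t_k))_k$ thus has norm at most $K^2h^{1/4}\le\frac12$. So there is a solution with $|a|_h\le2|g|_h$, and (7) and (8) give the bound in (16).

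**Step 2: A global bound.** For $g=\delta$, the path $y+\psi$ is feasible. Optimality of $u$ and Lemma A.3 give $\|\mathcal Du\|_2\lesssim1$. Hence $\|r^{(q)}\|_2\lesssim1$ by (9). Now (A2), Lemma A.2 and (15) yield

$$
\|e\|_\infty\lesssim\|r\|_\infty\lesssim h^{3/4}\|e\|_\infty+h^{1/2}.
$$

So $\|e\|_\infty\lesssim h^{1/2}$, and (15) gives $|r(t_k)|\lesssim h^q$.

Put $r_0=r-\sum_{k=1}^nr(t_k)\chi_k\in V^q$. This function vanishes at $t_1,\dots,t_n$. We have $\|r-r_0\|_\infty\lesssim h^q$ and $\|(r-r_0)^{(q)}\|_\infty\lesssim1$. By (9),

$$
\mathcal Du=r_0^{(q)}+\ell_0,\qquad \max_k\|\ell_0\|_{L^2(T_k)}\lesssim h^{1/2}.
\tag{17}
$$

**Step 3: A local bound.** Fix $t_*\in[0,\tau]$ and $\gamma\in(0,1]$, and set

$$
\omega(t)=\frac1{\cosh(\gamma(t-t_*)/h)},\qquad \varepsilon=(h/\gamma)^{1/2},\qquad E=\|\omega r_0^{(q)}\|_2 .
$$

The constants below do not depend on $t_*$ or $\gamma$, until $\gamma$ is fixed.

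The weight changes by a bounded factor over distances up to $qh$, and $|(\omega^2)^{(j)}|\lesssim(\gamma/h)^j\omega^2$ for $j\le q$. Also $\sum_k\sup_{T_k}\omega^2\lesssim1/\gamma$, so (17) gives

$$
\|\omega\|_2+\|\omega\ell_0\|_2\lesssim\varepsilon .
$$

Since $\Pi r_0=0$, Lemma A.2 gives $\|\omega r_0^{(q-j)}\|_2\lesssim h^jE$ for $1\le j\le q$. By the Leibniz rule,

$$
(\omega^2r_0)^{(q)}=\omega\big(\omega r_0^{(q)}+\sigma\big),\qquad\|\sigma\|_2\lesssim\gamma E .
$$

This function has $L^2$ norm $\lesssim E$ and $L^1$ norm $\lesssim\varepsilon E$. For $\phi=\mathcal S(\omega^2r_0)$, (8) therefore gives

$$
\|\phi^{(q)}\|_2\lesssim E,\qquad\|\phi\|_\infty+\|\mathcal L\phi\|_\infty\lesssim\varepsilon E .
$$

Apply Step 1 with $g_k=G_k\phi(t_k)$, for which $|g|_h\lesssim h^q\rho_n\varepsilon E$. Then $\phi+\psi$ satisfies (15) with $\delta=0$, so it is homogeneous. By (6), (7) and (16),

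$$
\mathcal D(\phi+\psi)=\omega\big(\omega r_0^{(q)}+\sigma\big)+\mu,\qquad\|\mu\|_2\lesssim\rho_n\varepsilon E .
$$

The first variation of the cost at $u$ vanishes in this direction. With (17), Lemma A.3 and $\|\mathcal Du\|_2\lesssim1$, we obtain

$$
\begin{aligned}
0&=\int\big(\omega r_0^{(q)}+\omega\ell_0\big)^\top P\big(\omega r_0^{(q)}+\sigma\big)+\int(\mathcal Du)^\top P\mu\\
&\ge(c-C\gamma)E^2-C\rho_n\varepsilon E .
\end{aligned}
$$

Now fix $\gamma=\min(1,c/(2C))$. Then $E\lesssim\rho_nh^{1/2}$.

As $t_*$ was arbitrary, $r_0^{(q)}$ has $L^2$ norm $\lesssim\rho_nh^{1/2}$ on every interval of length $qh$. Lemma A.2 gives $\|r_0\|_\infty\lesssim\rho_nh^q$. The same bound follows for $r$ by Step 2, and for $e$ by (A2). ∎

### C.2 Closing the induction

Put $C_1=C_*\exp(C_*^2/2)$. Choose $h_0$ so that, for $h\le h_0$, Lemma C.1 applies, $C_1\le h^{-1/4}$, and $Kh+KC_1h^q\le h^{1/2}$. We show by induction that, for all $k\le n$,

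$$
\rho_k^2\le(1+C_*^2h)^k,\qquad \alpha_k\le C_1\ \ (k\ge1),\qquad \|u_k-y\|_{L^\infty(0,t_k)}\le C_1h^q .
$$

**Base case $n=0$.** This holds because $\rho_0=1$ and the initial value is exact.

**Induction step $n\to n+1$.** We have $|y_k-y(t_k)|\le C_1h^q\le1$ for $k\le n$. So (A1) gives (6) on $[0,t_{n+1}]$. Lemma C.1 for $u_n$, with $\tau=t_{n+1}$, gives $\alpha_{n+1}\le C_*\rho_n\le C_1$. Therefore

$$
\rho_{n+1}^2=\rho_n^2+h\alpha_{n+1}^2\le(1+C_*^2h)\rho_n^2 .
$$

The lemma now applies to $u_{n+1}$ on the same interval. It bounds the error by $C_*\rho_{n+1}h^q\le C_1h^q$. ∎

## D Proofs for the test problems

### D.1 Proof of Proposition 5: Unbounded error after one step

On $T_0$, (10) reads $\zeta=\mathcal I^qw_z-\beta tx$. Under the prior with $\kappa=1$, we thus have $\zeta(h)=\omega_z-\beta hx(h)$. Here $\omega_z$ is a centered Gaussian variable that is independent of $x$, and its variance $\sigma^2>0$ does not involve $\lambda$ or $\beta$.

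Given $\dot x(h)=0$, the variable $x(h)$ is centered Gaussian, with a variance $v$ that does not involve $\lambda$ or $\beta$ either. We have $v>0$ because the kernels $(h-t)^q$ and $(h-t)^{q-1}$ are linearly independent. Conditioning on $\zeta(h)=\lambda h^q/q!$ gives the formula.

A quadrature rule replaces the white noise by independent Gaussian impulses at its nodes. The linear identities are unchanged, and the two kernels remain independent on two distinct nodes in $(0,h)$. ∎

### D.2 Proof of Proposition 6: Convergence to a wrong solution

When $\dot x$ vanishes on the grid, the function that equals $(t-t_k)\dot x+x$ on $T_k$ is continuous. Integrating (10) once gives

$$
\dot\zeta=\mathcal Iw_z-\lambda\frac{\mathrm d}{\mathrm dt}\big[(t-t_k)x\big]\quad\text{on }T_k .
$$

After a second integration, the observations are equivalent to

$$
\dot x(t_k)=0,\qquad x(t_k)=-t_k+\frac h2+\frac1{\lambda h}\int_{T_{k-1}}\mathcal Iw_z .
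\tag{18}
$$

The last term has absolute value at most $\|w_z\|_2/\lambda$.

To construct a feasible path, take $w_z=0$. Then (18) prescribes increments $\Delta_k$ of $x$ over $T_k$, with $|\Delta_k|\le h$. Set

$$
\dot x=30(\Delta_k/h)\,\theta^2(1-\theta)^2,\qquad \theta=(t-t_k)/h .
$$

This defines $x\in V^3$, with cost $720\Delta_k^2/h^5$ on $T_k$. The optimal cost is thus at most $720/h^4$, and (18) gives the bound on the mean.

By (18) and Lemma 1, the standard deviation at $\kappa=1$ is at most $1/\lambda$. Finally, $\hat\kappa^2\le720h^{-4}/(2N)=360/h^3$. ∎

### D.3 Proof of Proposition 7: The clock stops

The filtering mean of $\dot x$ is $1$, so $\tilde x_k=x_{k-1}+h$. Put $\tilde x_0=0$.

Paths for (5) satisfy $\ddot x=w_x$ and $\ddot z=(\lambda x_k+1)\dot x-\lambda\dot z+w_z$ on $T_k$. With $\zeta=z+(\dot z-x)/\lambda$, the second equation becomes $\dot\zeta=x_k\dot x+w_z/\lambda$. Write $\xi_k=x(t_k)$. The observations are $\dot x(t_k)=1$ and $\zeta(t_k)=\tilde x_k\xi_k-\tilde x_k^2/2$. Taking differences of the latter gives

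$$
h\xi_k+(x_{k-1}-\tilde x_{k-1})\xi_{k-1}=\frac{\tilde x_k^2-\tilde x_{k-1}^2}2+\frac1\lambda\int_{T_{k-1}}w_z,\qquad 1\le k\le n.
\tag{19}
$$

Suppose inductively that $x_0,\dots,x_{n-1}$ converge as $\lambda\to\infty$. Then (19) is a triangular system with diagonal $h$ and convergent coefficients. Solving it with $w_z=0$ and using cubic Hermite interpolation gives a feasible path of bounded cost. The optimal $w_z$ is therefore bounded in $L^2$, and the optimal $\xi_k$ converge to the solution of the limiting system with $w_z=0$. In particular, $x_n$ converges. The first $k$ equations do not depend on $n$, so $\xi_k$ and $x_k$ have the same limit.

In the limit, put $\theta_k=(x_k-x_{k-1})/h$ and $\theta_0=1$, so that $x_k-\tilde x_k=h(\theta_k-1)$. Then (19) reduces to

$$
2\theta_k=1-(\theta_{k-1}-1)^2,
$$

which is the stated recursion. It implies $0<\theta_k\le1$ and $1/\theta_k\ge1/\theta_{k-1}+\frac12$. Hence $\theta_k\le2/(k+2)$, and summation gives the bound. ∎
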